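\documentclass[10pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Half a derivative: sharp uniform regularity of the value function\\
in one-sector growth with increasing non-concave technology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the one-sector utility maximization problem of Bartaloni (2014), whose value function $V$ is known to be locally Lipschitz. We ask how far this can be improved when the production function is increasing, with any number of convex stretches, and the utility is strictly concave, with no bound on its curvature.

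The answer is half a derivative. Normalize the length of an interval of capital stocks and the Lipschitz constant of $V$ on it. Then the largest possible $L^{s}$ norm of $V'(\cdot+h)-V'$ has order $h^{1/2}$ for $1\leq s<2$, and order $(h\log(1/h))^{1/s}$ for $s\geq2$. The constants depend only on $s$. We also find the sharp order under a given bound on the number of times the marginal product crosses the discount rate. Concave-convex-concave technologies have at most three crossings, and for them $V'$ has locally bounded variation.

The lower bounds come from explicit economies with many Skiba points. We also obtain the sharp order of the number of separated kinks of a given size, and show that normalized value functions have metric entropy of order $\epsilon^{-2/3}$.
\end{abstract}

\tableofcontents

\section{Introduction}

In a model of optimal growth, the derivative of the value function $V$ is the shadow price of capital, and it determines consumption. Under a concave technology this price is monotone, and under standard assumptions it is continuous; see Benveniste and Scheinkman (1979) and Hosoya (2021). Since Skiba (1978) it has been known that a convex stretch in the production function $F$ can destroy both properties. The price may jump at a \emph{Skiba point}, a capital stock from which both growing and shrinking are optimal. Such thresholds are studied, among others, by Dechert and Nishimura (1983) and by Akao, Kamihigashi and Nishimura (2019).

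Bartaloni (2014, Theorem 25) proves, for concave-convex-concave $F$, that $V$ is Lipschitz on every $[a,b]\subset(0,+\infty)$; see also Acquistapace and Bartaloni (2017). The constant he finds is $\rho V(b)/F(a)$, where $\rho$ is the discount rate. It contains no derivative of $F$ or of the utility $u$, and the argument works for any increasing technology. It is then natural to ask how much more regularity holds on the same terms.

The standard tools do not answer this question. Semiconcavity estimates with a fractional modulus are available for stationary Hamilton-Jacobi equations with rough coefficients: see Cannarsa and Soner (1989), Sinestrari (1995), and Cannarsa and Cardaliaguet (2011). For a fixed utility with $u''<0$ they lead one to expect half a derivative. However, they depend on the strict convexity of the Hamiltonian and on its modulus of continuity in the state, which here means on bounds for $|u''|$ and $F'$. Likewise, the smoothing effects of Bourdarias, Gisclon and Junca (2013) and Marconi (2017) for conservation laws, and the entropy estimates of Bianchini, Dutta and Nguyen (2020), depend on how nonlinear the flux or the Hamiltonian is.

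We show that in the growth model no such information is needed, and we determine the exact gain. The standing assumptions are in Definition \ref{economy}; the essential ones are that $F$ increases and $u$ is concave. Let $\lambda$ be a Lipschitz constant of $V$ on $[a,b]$ and let $h=(b-a)/n$, with $n\geq2$. The results are the following.

1. The supremum, over all economies, of the mean value of $|V'(k+h)-V'(k)|^{s}/\lambda^{s}$ has order
\[
n^{-s/2}\quad\mbox{if }1\leq s<2,\qquad\qquad\frac{\log n}{n}\quad\mbox{if }s\geq2 .
\]
More generally, Theorem \ref{main} gives the order of this supremum when $F(k)-\rho k$ has at most $N$ intervals of monotonicity, uniformly in $n$ and $N\geq2$.

2. Consider kinks at which $V'$ jumps by at least $\epsilon\lambda$, and whose values of $V$ are at least $(V(b)-V(a))/n$ apart. For large $n$ and small $\epsilon$, their largest possible number has order $\epsilon^{-2}\log(1+n\epsilon^{2})$ (Theorem \ref{kinks}).

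3. No modulus $o(h^{1/2})$ holds for all economies, even with constants depending on the economy. This is so already for $u(c)=\sqrt{2c}$ and $F'$ uniformly close to $\rho=1$ (Theorem \ref{single}). Without the monotonicity of $F$ there is no uniform modulus at all (Remark \ref{nonmonotone}).

4. Describing a normalized value function up to a uniform error $\epsilon$ takes of the order of $\epsilon^{-2/3}$ bits in the worst case (Theorem \ref{entropy}). The corresponding orders are $\epsilon^{-1}$ for increasing Lipschitz functions and $\epsilon^{-1/2}$ for concave Lipschitz functions.

The technologies which force the exponent $1/2$ have many inflection points, so they are not concave-convex-concave. These examples satisfy all the other hypotheses of Bartaloni (2014). His shape condition gives $N\leq4$, and there the answer is that $V'$ has locally bounded variation (Remark \ref{source}).

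The upper bounds rest on Lemma \ref{width}, an $L^{2}$ estimate for the width of the approximate subdifferentials of Br{\o}ndsted and Rockafellar (1965) in which the curvature of $u$ cancels. Its proof proceeds one slope at a time, in the spirit of the kinetic formulation of Lions, Perthame and Tadmor (1994). For the lower bounds we choose the solution first and recover the data from it, as in the inverse optimal problem of Kurz (1969).

Section 2 describes the model and Section 3 collects the tools. Section 4 proves an oscillation inequality for $V'$, and Section 5 builds the examples. The two are matched in Section 6. The last section treats the square root utility.

\section{The model}

\subsection{Qualitative description}

A planner divides the output $F(k)$ between consumption and investment, keeps the capital $k$ non-negative, and maximizes discounted utility. The marginal product $F'$ is positive, but it may rise and fall, for instance because new techniques become usable as capital grows. We measure its complexity by the number of intervals of monotonicity of $F(k)-\rho k$. This is the continuous time form of the gain function used by Kamihigashi and Roy (2007).

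\subsection{Quantitative description}

\begin{defn}\label{economy}
Let $\rho>0$. Let $F\in\mathcal{C}^{1}([0,+\infty))$ satisfy $F(0)=0$, with $F'$ positive and bounded. Let $u\in\mathcal{C}^{0}([0,+\infty))\cap\mathcal{C}^{2}((0,+\infty))$ be strictly increasing and strictly concave, with
\[
u(0)=0,\qquad u(+\infty)=+\infty,\qquad u'(0^{+})=+\infty,\qquad u'(+\infty)=0 .
\]
For $k_{0}\geq0$, the set $\Lambda(k_{0})$ consists of the locally integrable $c\geq0$ for which the problem
\[
\dot{k}=F(k)-c,\qquad k(0)=k_{0}
\]
has a non-negative solution on $[0,+\infty)$. The \emph{value function} is
\[
V(k_{0}):=\sup_{c\in\Lambda(k_{0})}U(c),\qquad U(c):=\int_{0}^{+\infty}e^{-\rho t}u(c(t))\dd t .
\]
We call $(F,u,\rho)$ an \emph{economy} if $V$ is finite.
\end{defn}

Bartaloni (2014) assumes in addition that $F$ is concave-convex-concave, that $F'(k)\to L>0$ as $k\to+\infty$, and that
\begin{equation}\label{growth}
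\lim_{t\to+\infty}e^{(\epsilon_{0}-\rho)t}u\big(e^{(L+\epsilon_{0})t}\big)=0\quad\mbox{for some }\epsilon_{0}>0 .
\end{equation}
He proves that $V$ is then finite, so his models are economies in our sense.

\begin{defn}
An economy has \emph{at most $N$ regimes} in $[a,b]$ if $[a,b]$ can be divided into at most $N$ intervals on each of which $F(k)-\rho k$ is weakly monotone. The value $N=\infty$ means no restriction.

For real $s\geq1$ and $n\geq2$ we set
\[
\Omega_{s}(n,N):=\sup\ \frac{1}{\lambda^{s}(b-a)}\int_{a}^{b-h}|V'(k+h)-V'(k)|^{s}\dd k,\qquad h:=\frac{b-a}{n}.
\]
The supremum is taken over all $0<a<b$, all economies with at most $N$ regimes in $[a,b]$, and all Lipschitz constants $\lambda$ of $V$ on $[a,b]$.
\end{defn}

\begin{rem}\label{scaling}
By a change of time, $(F,u,\rho)$ and $(F/\rho,\,u(\rho\,\cdot)/\rho,\,1)$ have the same value function. They also have the same regimes. Hence \emph{from now on $\rho=1$}. Multiplying $u$ by a positive constant multiplies $V$ by that constant.
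\end{rem}

We write $\D$ for the set of points of $(0,+\infty)$ where $V$ is differentiable. The oscillation $\osc_{I}$ of a function is its supremum minus its infimum over the points of $I$ where it is defined. Intervals are \emph{non-overlapping} if their interiors are disjoint. The letter $C$ denotes positive absolute constants, and $C_{s}$ constants depending only on $s$.

\section{Preliminary results}

Set $f:=u^{-1}$ and
\[
\psi(p):=\sup_{c\geq0}\{u(c)-pc\},\qquad\phi(\xi):=\sup_{z\geq0}\{\xi z-f(z)\}=\xi\,\psi(1/\xi)\quad(\xi>0).
\]
The function $\psi$ is finite and continuous for $p>0$, and equals $+\infty$ for $p\leq0$. Since $f'$ is an increasing bijection of $(0,+\infty)$, we have $\phi'=(f')^{-1}$, so $\phi$ is strictly convex.

The first lemma is due to Bartaloni (2014) for his technologies. We include a proof because we have dropped the shape condition.

\begin{lem}\label{hjb}
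i) $V$ is non-decreasing, and $V(b)/F(a)$ is a Lipschitz constant of $V$ on $[a,b]\subset(0,+\infty)$.

ii) Let $\varphi$ be $\mathcal{C}^{1}$ near $k_{0}>0$ and let $p:=\varphi'(k_{0})$. If $V-\varphi$ has a local minimum at $k_{0}$, then $V(k_{0})\geq pF(k_{0})+\psi(p)$. If it has a local maximum there and $p>0$, the opposite inequality holds.

iii) $V$ is strictly increasing. On $\D$ we have $V'>0$ and
\begin{equation}\label{eq}
F=qV-\phi(q),\qquad\mbox{where }q:=1/V' .
\end{equation}
\end{lem}

\begin{proof}
i) Let $a\leq k_{0}<k_{1}\leq b$. Comparison of orbits gives $\Lambda(k_{0})\subseteq\Lambda(k_{1})$. With zero consumption, the orbit from $k_{0}$ reaches $k_{1}$ at a time $t\leq(k_{1}-k_{0})/F(a)$. Hence $V(k_{0})\geq e^{-t}V(k_{1})\geq V(k_{1})-tV(b)$.

ii) We may assume $\varphi(k_{0})=V(k_{0})$. At a minimum, consume a constant amount $c$ for a short time $t$. This gives $\varphi(k_{0})\geq(1-e^{-t})u(c)+e^{-t}\varphi(k(t))$. Differentiate at $t=0$ and take the supremum over $c$.

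At a maximum, add $(k-k_{0})^{2}$ to $\varphi$, so that the maximum is strict. Suppose the inequality fails. By continuity there are $r,\theta>0$ such that $\tilde{\varphi}:=\varphi-\theta$ satisfies
\[
\tilde{\varphi}\geq F\tilde{\varphi}'+\psi(\tilde{\varphi}')\ \mbox{ on }[k_{0}-r,k_{0}+r],\qquad\tilde{\varphi}\geq V\ \mbox{ at }k_{0}\pm r .
\]
Let $c\in\Lambda(k_{0})$ and let $\tau$ be the first time its orbit reaches $k_{0}\pm r$. For almost every $t<\tau$, the derivative of $e^{-t}\tilde{\varphi}(k(t))$ is at most $-e^{-t}u(c(t))$. Therefore
\[
U(c)\leq\int_{0}^{\tau}e^{-t}u(c(t))\dd t+e^{-\tau}V(k(\tau))\leq\tilde{\varphi}(k_{0})=V(k_{0})-\theta,
\]
where the term at $\tau$ is omitted if $\tau=+\infty$. This contradicts the definition of $V$.

iii) At a point of $\D$, the graph of $V$ is touched from above and from below by $\mathcal{C}^{1}$ functions. The first inequality in ii) forces $V'>0$, and the two together give (\ref{eq}). Being locally Lipschitz with $V'>0$ almost everywhere, $V$ is strictly increasing.
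\end{proof}

\begin{lem}\label{pieces}
Suppose there are at most $N<\infty$ regimes in $[a,b]$. Then $[a,b]$ can be divided into at most $2N$ intervals in the interior of each of which $V'$ is monotone.
\end{lem}

\begin{proof}
Let $\Gamma(k):=F(k)-k$ be non-decreasing on an interval $I$. Suppose that $k_{1}<k_{2}<k_{3}$ lie in $I\cap\D$ and that $V'(k_{2})<p<\min\{V'(k_{1}),V'(k_{3})\}$. Then $W(k):=V(k)-pk$ has a local maximum $x\in(k_{1},k_{2})$ and a local minimum $y\in(k_{2},k_{3})$, with $W(x)>W(k_{2})>W(y)$. But Lemma \ref{hjb} ii) gives
\[
W(x)\leq p\Gamma(x)+\psi(p)\leq p\Gamma(y)+\psi(p)\leq W(y).
\]
Hence $V'$ is quasi-concave on $I\cap\D$: it is non-decreasing to the left of some point and non-increasing to its right. Where $\Gamma$ is non-increasing, the same argument shows that $V'$ is quasi-convex.
\end{proof}

We shall study (\ref{eq}) in one dyadic band of values of $q$ at a time, and by Remark \ref{scaling} the band can be taken to be $[1,2]$. For $v\in\mathbb{R}$ let
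\[
g(v):=\max_{\xi\in[1,2]}\{v\xi-\phi(\xi)\},
\]
and let $m(v)$ be the unique maximizer. Then $g$ is convex and $\mathcal{C}^{1}$, with $g'=m$. For $\xi\in[1,2]$ and $\theta\geq0$ define
\[
D(v,\xi):=g(v)-v\xi+\phi(\xi)\geq0,\qquad S(v,\theta):=\{\xi\in[1,2]:D(v,\xi)\leq\theta\}.
\]
The set $S(v,\theta)$ is the $\theta$-subdifferential of $g$ at $v$. It is an interval $[A(v,\theta),B(v,\theta)]$, and $S(v,0)=\{m(v)\}$.

\begin{lem}\label{width}
Let $w$ be either of the functions $B-m$ and $m-A$.

i) $w(v,\cdot)$ is concave and non-decreasing, takes values in $[0,1]$, and vanishes at $0$.

ii) $S(v',\theta)\subseteq S(v,\theta+|v'-v|)$.

iii) $\int_{\mathbb{R}}w(v,\theta)^{2}\dd v\leq2\theta$. Consequently $\int_{\mathbb{R}}|S(v,\theta)|^{2}\dd v\leq8\theta$.
\end{lem}

\begin{proof}
Point i) follows from the convexity of $D(v,\cdot)$. Point ii) follows from $|\partial_{v}D|=|m(v)-\xi|\leq1$.

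For iii), take $w=B-m$ and write $w^{2}=2\int_{m}^{B}(\xi-m)\dd\xi$. By Tonelli's theorem,
\[
\int_{\mathbb{R}}w(v,\theta)^{2}\dd v=2\int_{1}^{2}\int_{I_{\xi}}(\xi-m(v))\dd v\dd\xi,\qquad I_{\xi}:=\{v:m(v)<\xi,\ D(v,\xi)\leq\theta\}.
\]
The set $I_{\xi}$ is an interval, because $m$ is monotone and $D(\cdot,\xi)$ is convex. On it the integrand equals $-\partial_{v}D$, and $0\leq D\leq\theta$. So the inner integral is at most $\theta$. The case $w=m-A$ is symmetric.
\end{proof}

\begin{rem}\label{huber}
For $0<\epsilon\leq1$ and $t\geq0$ set $\Psi_{\epsilon}(t):=\int_{0}^{t}\min\{x,\epsilon\}\dd x$. This function is increasing, convex and $1$-Lipschitz. It satisfies $\Psi_{\epsilon}(t)\leq t^{2}/2$, with equality for $t\leq\epsilon$, and $\Psi_{\epsilon}(\alpha t)\leq\alpha^{2}\Psi_{\epsilon}(t)$ for $\alpha\geq1$. By convexity,
\[
\Psi_{\epsilon}(t_{1}+t_{2}+t_{3})\leq3\sum_{i=1}^{3}\Psi_{\epsilon}(t_{i}),\qquad\Psi_{\epsilon}(|t-t'|)\leq|\Psi_{\epsilon}(t)-\Psi_{\epsilon}(t')| .
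\]
\end{rem}

\begin{lem}\label{key}
Let $\delta>0$ and let $J$ be a compact interval of length at most $n\delta$. Let $\eta:J\to[0,+\infty)$ be such that $\eta(v)-2v$ is non-increasing, and let $X(v)$ be either $A(v,\eta(v))$ or $B(v,\eta(v))$. If $J_{j}\subseteq J$ are non-overlapping intervals of length at least $\delta$, then
\[
\sum_{j}\Psi_{\epsilon}(\osc_{J_{j}}X)\leq C\log(2+n\epsilon^{2})\qquad\forall\epsilon\in(0,1].
\]
\end{lem}

\begin{proof}
Write $X(v)=m(v)\pm w(v,\eta(v))$ with $w$ as in Lemma \ref{width}. Set $E:=\eta+\delta$ and $Z(v):=w(v,E(v))$. By concavity, $0\leq Z(v)-w(v,\eta(v))\leq w(v,\delta)$. Hence
\begin{equation}\label{three}
\osc_{J_{j}}X\leq\osc_{J_{j}}m+\sup_{J_{j}}|S(\cdot,\delta)|+\osc_{J_{j}}Z .
\end{equation}
By Remark \ref{huber} we can treat the three terms separately.

Since $m$ is monotone with values in $[1,2]$, we have $\sum_{j}(\osc_{J_{j}}m)^{2}\leq1$.

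Each $v\in J_{j}$ belongs to a subinterval of $J_{j}$ of length $\delta$. For $v'$ in that subinterval, $|S(v,\delta)|\leq|S(v',2\delta)|$. Thus
\[
\sum_{j}\sup_{J_{j}}|S(\cdot,\delta)|^{2}\leq\frac{1}{\delta}\int_{\mathbb{R}}|S(v',2\delta)|^{2}\dd v'\leq16 .
\]

For the last term, $\sum_{j}\Psi_{\epsilon}(\osc_{J_{j}}Z)$ is at most the total variation of $\Psi_{\epsilon}(Z)$ on $J$, which we now estimate. Let $v'=v+t$ with $t>0$. Since $E(v')\leq E(v)+2t$, we have $S(v',E(v'))\subseteq S(v,E(v)+3t)$. For both choices of $w$ it follows that
\[
Z(v')\leq w(v,E(v)+3t)+m(v')-m(v)\leq Z(v)\Big(1+\frac{3t}{E(v)}\Big)+m(v')-m(v).
\]
So the function $H:=\Psi_{\epsilon}(Z)-m$ satisfies
\[
H(v')-H(v)\leq\Psi_{\epsilon}\Big(Z(v)+\frac{3tZ(v)}{E(v)}\Big)-\Psi_{\epsilon}(Z(v))\leq\frac{3t}{\delta}.
\]
Thus $H$ is a linear function plus a non-increasing one. In particular it is differentiable almost everywhere, and $H(v')-H(v)\leq\int_{v}^{v'}H'$. The first inequality above gives $H'\leq3Z\min\{Z,\epsilon\}/E$. The positive variation of $H$ is therefore at most $3\mathcal{I}$, where
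\[
\mathcal{I}:=\int_{J}\frac{Z\min\{Z,\epsilon\}}{E}\dd v .
\]
As $-2\leq H\leq0$, the total variation of $\Psi_{\epsilon}(Z)=H+m$ is at most $6\mathcal{I}+3$.

On the set where $2^{i}\delta\leq E<2^{i+1}\delta$ we have $Z\leq w_{i}:=w(\cdot,2^{i+1}\delta)$. Lemma \ref{width} iii) and the Cauchy-Schwarz inequality give
\[
\int_{J}w_{i}^{2}\leq4\cdot2^{i}\delta,\qquad\int_{J}w_{i}\leq2\delta\sqrt{2^{i}n}.
\]
Hence
\[
\mathcal{I}\leq\sum_{i\geq0}\min\big\{4,\ 2\epsilon\sqrt{2^{-i}n}\big\}\leq C\log(2+n\epsilon^{2}).\qedhere
\]
\end{proof}

\section{Oscillation of the derivative of the value function}

For given $F(k)$ and $V(k)$, equation (\ref{eq}) may have two roots $q$. The next lemma uses the monotonicity of $F$ to control their motion, and the viscosity property to control the switches between them.

\begin{lem}\label{repr}
For $k\in\D$ write $v=V(k)$ and define
\[
\bar{q}:=\min\{\max\{q,1\},2\},\qquad\eta:=\max\{g(v)-F(k),0\},\qquad\zeta:=\begin{cases}\eta&\mbox{if }q>m(v),\\0&\mbox{otherwise.}\end{cases}
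\]
Then $\eta-2V$ and $\zeta-2V$ are non-increasing on $\D$, and
\begin{equation}\label{formula}
\bar{q}=A(v,\eta)+B(v,\zeta)-A(v,\zeta).
\end{equation}
\end{lem}

\begin{proof}
If $m(v)\leq q\leq2$, then (\ref{eq}) gives $D(v,q)=\eta$. Since $D(v,\cdot)$ is strictly increasing on $[m(v),2]$, we get $q=B(v,\eta)$.

If $q>2$, then $2$ lies in $[m(v),q]$. The concavity of $\xi\mapsto v\xi-\phi(\xi)$ gives $2v-\phi(2)\geq\min\{g(v),F(k)\}$. This means $D(v,2)\leq\eta$, so $B(v,\eta)=2$.

Thus $\bar{q}=B(v,\eta)$ whenever $q\geq m(v)$. Symmetrically, $\bar{q}=A(v,\eta)$ whenever $q\leq m(v)$. As $A(v,0)=B(v,0)$, formula (\ref{formula}) follows.

The function $\eta$ is defined for all $k>0$. Since $g$ is $2$-Lipschitz and $F$ and $V$ are increasing, $\eta-2V$ is non-increasing on $(0,+\infty)$.

It remains to prove that $\zeta(k')\leq\zeta(k)+2(V(k')-V(k))$ for $k<k'$ in $\D$. This is clear unless $q\leq m(V)$ at $k$ and $q>m(V)$ at $k'$. In that case it suffices to find $x\in[k,k']$ with $\eta(x)=0$, for then $\zeta(k')=\eta(k')\leq2(V(k')-V(x))$.

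If $q=m(V)$ at $k$, take $x=k$. Otherwise let $\varphi$ be a primitive of the continuous function $1/m(V)$. The derivative of $V-\varphi$ is positive at $k$ and negative at $k'$, so $V-\varphi$ has a local maximum at some $x\in(k,k')$. With $\xi:=m(V(x))$, Lemma \ref{hjb} ii) gives
\[
F(x)\geq\xi V(x)-\phi(\xi)=g(V(x)),
\]
that is, $\eta(x)=0$.
\end{proof}

For $P>0$ set
\[
Y_{P}:=\min\big\{\max\{V'/P,\tfrac12\},1\big\}-\tfrac12\ \in[0,\tfrac12].
\]
Then $PY_{P}$ is the length of $[0,V']\cap[P/2,P]$. So if $\lambda$ is a Lipschitz constant of $V$ on $[a,b]$,
\begin{equation}\label{bands}
V'=\lambda\sum_{l\geq0}2^{-l}\,Y_{2^{-l}\lambda}\qquad\mbox{on }[a,b]\cap\D .
\end{equation}

\begin{thm}[\textbf{Oscillation inequality}]\label{oscillation}
Consider any economy, and let $\lambda$ be a Lipschitz constant of $V$ on $[a,b]\subset(0,+\infty)$. Let $I_{j}\subseteq[a,b]$ be non-overlapping intervals on each of which $V$ increases by at least $(V(b)-V(a))/n$. Then, for all $\epsilon\in(0,1]$ and $P>0$,
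\begin{align}
\sum_{j}\Psi_{\epsilon}(\osc_{I_{j}}Y_{P})&\leq C\log(2+n\epsilon^{2}),\label{oscY}\\
\sum_{j}\Psi_{\epsilon}(\lambda^{-1}\osc_{I_{j}}V')&\leq C\log(2+n\epsilon^{2}).\label{oscV}
\end{align}
\end{thm}

\begin{proof}
For (\ref{oscY}), replace $u$ by $u/P$, so that $P=1$. Then $Y_{1}=1/\bar{q}-1/2$, and $\osc Y_{1}\leq\osc\bar{q}$ on every interval.

Regard $\eta$ and $\zeta$ as functions of $v\in V(\D)$. This set is dense in the open interval $V((0,+\infty))$. Extend both functions to the remaining points by right limits; they stay non-negative, and $\eta-2v$ and $\zeta-2v$ stay non-increasing. Now apply Lemma \ref{key} to the three terms of (\ref{formula}), with $J=V([a,b])$, $J_{j}=V(I_{j})$ and $\delta=|J|/n$. Remark \ref{huber} gives (\ref{oscY}).

For numbers $d_{l}\in[0,1]$, convexity gives
\[
\Psi_{\epsilon}\Big(\sum_{l\geq0}2^{-l}d_{l}\Big)\leq\sum_{l\geq0}2^{-l-1}\Psi_{\epsilon}(2d_{l})\leq2\sum_{l\geq0}2^{-l}\Psi_{\epsilon}(d_{l}).
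\]
Hence (\ref{oscV}) follows from (\ref{bands}) and (\ref{oscY}).
\end{proof}

\section{Existence of economies with many Skiba points}

In this section $f\in\mathcal{C}^{\infty}([0,+\infty))$ is a function such that
\begin{equation}\label{f}
f(0)=f'(0)=0,\qquad f''\geq1,\qquad f''=1\mbox{ outside }[1,2],\qquad f'(2)\leq3 .
\end{equation}
Then $u:=f^{-1}$ has the properties required in Definition \ref{economy}, and $u(c)\leq\sqrt{2c}$. We also fix an even function $\chi\in\mathcal{C}^{\infty}(\mathbb{R})$, non-increasing on $[0,+\infty)$, with $\chi=1$ on $[0,1/4]$, $\chi=0$ on $[3/4,+\infty)$ and $|\chi'|\leq3$.

\begin{defn}
A \emph{tooth} is an interval $[\mu-\ell,\mu+\ell]\subseteq[1,2]$ on which $f''=1$, together with points $z^{-}<\mu<z^{+}$ of $[1,2]$ such that the tangents to $f$ at $z^{-}$ and $z^{+}$ meet at abscissa $\mu$. Its \emph{cost} is
\[
\kappa:=\max_{\pm}\ \big(|z^{\pm}-\mu|+\ell\big)\Big(4+\frac{3\,|f'(z^{\pm})-f'(\mu)|}{\ell}\Big).
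\]
A \emph{comb} is a family of non-overlapping teeth which is either finite, or a sequence converging to a point with costs tending to $0$.
\end{defn}

Given a comb, we prescribe $q=1/V'$ as a function of $v=V(k)$. Set $q(v):=f'(v)$ outside the teeth. On a tooth set
\[
q(v):=f'(v)+\chi\Big(\frac{v-\mu}{\ell}\Big)\big(f'(z^{\pm})-f'(v)\big),
\]
with the sign $+$ for $v\leq\mu$ and the sign $-$ for $v>\mu$. Note that $1\leq q\leq f'(2)$ on $[1,2]$. Then define
\[
K(v):=\int_{0}^{v}q,\qquad G(v):=vq(v)-\phi(q(v)),\qquad F:=G\circ K^{-1}.
\]

\begin{lem}\label{comb}
Let $\bar{\kappa}$ be the supremum of the costs of the teeth of a comb.

i) $F$ is $\mathcal{C}^{1}$, $F(0)=0$ and $|F'-1|\leq\bar{\kappa}$. If there are $T$ teeth, $1\leq T<\infty$, then $F$ is $\mathcal{C}^{\infty}$ and $F(k)-k$ has at most $2T$ intervals of monotonicity.

ii) The value function of $(F,u,1)$ is $V=K^{-1}$. For each tooth, $K(\mu)$ is a Skiba point: there are two optimal orbits starting from it, one decreasing and one increasing.

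iii) $V$ is affine on each side of $K(\mu)$ up to distance $\ell/4$. At $K(\mu)$ its slope jumps by $1/f'(z^{-})-1/f'(z^{+})$.

iv) If $\bar{\kappa}<1$, then $(F,u,1)$ is an economy, $F'=1$ for large $k$, and (\ref{growth}) holds.
\end{lem}

\begin{proof}
Let $z(v):=(f')^{-1}(q(v))=\phi'(q(v))$, so that
\begin{equation}\label{tangent}
G(v)=f(z(v))+q(v)\,(v-z(v)).
\end{equation}

\textbf{\emph{Step 1.}} We prove i). By (\ref{tangent}), the one-sided limits of $G$ at $\mu$ are the heights of the two tangents at $\mu$. They agree, so $F$ is continuous at $K(\mu)$. Wherever $q$ is smooth, $G'=q+(v-z)q'$, and therefore
\begin{equation}\label{Fprime}
F'(K(v))=1+(v-z(v))\,\frac{q'(v)}{q(v)} .
\end{equation}
The right side equals $1$ outside the teeth and near their ends, where $z=v$. It also equals $1$ on both sides of $\mu$, where $q'=0$. So $F$ is smooth at $K(\mu)$, and $F(k)=k$ near $0$.

On either half of a tooth, $z(v)$ lies between $v$ and the corresponding $z^{\pm}$, so $|v-z|\leq|z^{\pm}-\mu|+\ell$. Moreover
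\[
q'=1-\chi+\frac{\chi'}{\ell}\big(f'(z^{\pm})-f'(v)\big)\in\Big[0,\ 4+\frac{3\,|f'(z^{\pm})-f'(\mu)|}{\ell}\Big].
\]
Since $q\geq1$, formula (\ref{Fprime}) gives $|F'-1|\leq\kappa$ on the image of the tooth. It also gives $F'\leq1$ for the left half, where $z\geq v$, and $F'\geq1$ for the right half, where $z\leq v$. This proves i) for finite combs.

If the teeth converge to a point, then $z(v)-v\to0$ and $F'\to1$ there, because the costs tend to $0$. So $F$ is still $\mathcal{C}^{1}$.

\textbf{\emph{Step 2.}} We show that $V\leq W:=K^{-1}$. Since $\phi(q)\geq qu(c)-c$, we have
\begin{equation}\label{super}
u(c)+\frac{F(k)-c}{q(W(k))}\leq W(k)\qquad\forall k>0,\ c\geq0 .
\end{equation}
Let $c\in\Lambda(k_{0})$ have orbit $k$. As long as $k>0$, the function $W(k(t))$ is locally absolutely continuous, with derivative $\dot{k}/q(W(k))$ almost everywhere. The countably many points where $W$ may fail to be differentiable cause no trouble, since both derivatives vanish almost everywhere on each level set of $k$. By (\ref{super}), the derivative of $e^{-t}W(k(t))$ is at most $-e^{-t}u(c(t))$. If the orbit reaches $0$, it stays there and $c=0$ almost everywhere afterwards. As $W\geq0$, integration gives $U(c)\leq W(k_{0})$.

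\textbf{\emph{Step 3.}} We exhibit optimal controls. Solve
\[
\dot{v}=v-z(v),\qquad v(0)=W(k_{0}).
\]
Outside the teeth we take the constant solution. The restriction of $z$ to either half of a tooth extends smoothly to the closed half. There the vector field points away from $\mu$ and vanishes near the other end. So the solution exists for all $t\geq0$ and stays in that half. From $\mu$ we obtain one solution in each half.

Set $k:=K(v)$ and $c:=f(z(v))$. By (\ref{tangent}), $\dot{k}=q(v)(v-z(v))=F(k)-c$, so $c\in\Lambda(k_{0})$. Finally $u(c)=v-\dot{v}$, whence $U(c)=v(0)=W(k_{0})$. This proves ii).

Point iii) holds because $K'=q\geq1$ is constant on each side of $\mu$ up to distance $\ell/4$. Point iv) follows from i), ii) and (\ref{Fprime}); in (\ref{growth}) we have $L=\rho=1$, and $\epsilon_{0}=1/4$ works.
\end{proof}

We now give $u$ a number of nearly sharp corners, and place a geometric sequence of teeth next to each corner. Set
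\[
Q(n,\epsilon):=\epsilon^{-2}\log(1+n\epsilon^{2}).
\]
This quantity is decreasing in $\epsilon$ and is at most $n$.

\begin{prop}\label{many}
Let $n\geq10^{6}$ and $0<\epsilon\leq10^{-3}$. There is an integer $T_{0}\geq Q(n,\epsilon)/C$ with the following property. For every integer $1\leq T\leq T_{0}$ there are an economy with $F\in\mathcal{C}^{\infty}$ and $1/2\leq F'\leq3/2$, and an interval $[a,b]$, such that:

i) $b-a\leq3$, $V(b)-V(a)=1$, $V$ is $1$-Lipschitz on $[a,b]$, and there are at most $2T$ regimes;

ii) there are $T$ Skiba points $k_{j}$ at which $V'$ jumps by at least $\epsilon$, and the values $V(k_{j})$ are at least $1/n$ apart;

iii) the intervals $[k_{j}-3/n,k_{j}+3/n]$ are disjoint and contained in $[a,b]$, and $V$ is affine on both halves of each.
\end{prop}

\begin{proof}
Define
\[
r:=\Big\lfloor\min\Big\{\frac{1}{9\epsilon},\frac{\sqrt{n}}{10}\Big\}\Big\rfloor\geq100,\qquad\nu:=\Big\lfloor\frac{r}{120}\log\frac{n}{3r^{2}}\Big\rfloor\geq1,\qquad T_{0}:=r\nu .
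\]
Since $n/r^{2}\geq100$, we have $T_{0}\geq r^{2}\log(1+n/r^{2})/480$. If the minimum above is $\sqrt{n}/10$, this is at least $n/C$. Otherwise $1/(10\epsilon)\leq r\leq1/\epsilon$. In both cases $T_{0}\geq Q(n,\epsilon)/C$.

Set
\[
x_{i}:=1+\frac{i}{r}\quad(0\leq i<r),\qquad y_{j}:=\frac{1}{9r}\Big(1+\frac{120}{r}\Big)^{j-\nu}\quad(0\leq j\leq\nu).
\]
Let $f''-1$ be the sum of $r$ smooth non-negative bumps of integral $1/r$, the $i$-th supported in $(x_{i},x_{i}+y_{0})$. With $f(0)=f'(0)=0$, condition (\ref{f}) holds.

For $0\leq i<r$ and $0\leq j<\nu$ we make $[x_{i}+y_{j},x_{i}+y_{j+1}]$ into a tooth. Its radius is $\ell=60y_{j}/r$. Its centre is $\mu=x_{i}+y$, where $y\leq\min\{2y_{j},1/(9r)\}$. Take $z^{-}:=x_{i}$. Then
\[
\frac{1}{r}\leq f'(\mu)-f'(z^{-})=\frac{1}{r}+y\leq\frac{2}{r}.
\]
So the tangent at $z^{-}$ has height $f(\mu)-t^{2}/2$ at $\mu$, for some $t>0$ with $t^{2}\leq4y/r$. In particular
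\[
t\leq\frac{2}{3r},\qquad t^{2}\leq\frac{8\ell}{60}.
\]
Take $z^{+}:=\mu+t$. Then $z^{+}<x_{i}+1/r$, so $f''=1$ on $[\mu,z^{+}]$. Hence the tangent at $z^{+}$ also has height $f(\mu)-t^{2}/2$ at $\mu$, as required.

The two quantities in the definition of the cost are
\[
(t+\ell)\Big(4+\frac{3t}{\ell}\Big)=7t+4\ell+\frac{3t^{2}}{\ell}\leq\frac{6}{r}+\frac{2}{5},\qquad
y_{j+1}\Big(4+\frac{3(1/r+y)}{\ell}\Big)\leq\frac{4}{9r}+\frac{3}{10},
\]
where we used $y_{j+1}\leq3y_{j}$. Thus $\kappa\leq1/2$. By the choice of $\nu$,
\[
\ell\geq\frac{60y_{0}}{r}\geq\frac{6}{r^{2}}\,e^{-120\nu/r}\geq\frac{18}{n}.
\]
Moreover $1/f'(z^{-})-1/f'(z^{+})\geq1/(9r)\geq\epsilon$.

Apply Lemma \ref{comb} to any $T$ of these $T_{0}$ teeth, with $[a,b]:=[K(1),K(2)]$. All the assertions follow, since $1\leq K'\leq3$ on $[1,2]$.
\end{proof}

\section{Sharp regularity of the value function}

\begin{thm}[\textbf{Sharp modulus of continuity of $V'$}]\label{main}
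Let $s\geq1$, $n\geq2$ and $N\in\{2,3,\dots,\infty\}$. Put $M:=\min\{n,N\}$ and
\[
R:=\begin{cases}
M\,\min\Big\{1,\dfrac{\log(en/M)}{M}\Big\}^{s/2}&\mbox{if }1\leq s<2,\\[3mm]
\min\{N,\log n\}&\mbox{if }s\geq2.
\end{cases}
\]
Then
\[
\frac{1}{C_{s}}\,\frac{R}{n}\leq\Omega_{s}(n,N)\leq C_{s}\,\frac{R}{n}.
\]
In particular $\Omega_{s}(n,\infty)$ has order $n^{-s/2}$ for $s<2$, and order $n^{-1}\log n$ for $s\geq2$. The lower bound is attained by economies with $\rho=1$, $F\in\mathcal{C}^{\infty}$ and $1/2\leq F'\leq3/2$.
\end{thm}

\begin{proof}
Note that $\log2\leq R\leq M$. We write $x:=n/M\geq1$ and $\epsilon_{*}:=(\log(ex)/M)^{1/2}$, so that $R=M\min\{1,\epsilon_{*}\}^{s}$ when $s<2$.

For the upper bound, fix $l\geq0$ and let $P:=2^{-l}\lambda$ and $Y:=Y_{P}$. By (\ref{bands}) and Minkowski's inequality it is enough to prove that
\begin{equation}\label{goal}
\mathcal{J}:=\int_{a}^{b-h}|Y(k+h)-Y(k)|^{s}\dd k\leq C_{s}(1+l)\,hR .
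\end{equation}

\textbf{\emph{Step 1.}} We reduce $\mathcal{J}$ to a sum of oscillations. Let $\sigma(k):=\int_{a}^{k}\min\{V'/P,1\}$. Almost everywhere on $\{Y>0\}$ we have $\sigma'>1/2$. If $\sigma(b)<2h$, then $\{Y>0\}\cap[a,b]$ has measure at most $4h$, so $\mathcal{J}\leq8h$ and (\ref{goal}) holds.

Otherwise divide $[a,b]$ into $\lfloor\sigma(b)/h\rfloor\leq n$ cells on which $\sigma$ has equal increments; these lie in $[h,2h)$. Each cell has length at least $h$ and meets $\{Y>0\}$ in measure at most $4h$. On each cell $V$ increases by at least
\[
Ph\geq\frac{V(b)-V(a)}{2^{l}n}.
\]
Call \emph{double cell} the union of two consecutive cells. The points $k$ and $k+h$ always lie in a common double cell $I$. The set of those $k$ for which both points lie in $I$ and $Y(k)\neq Y(k+h)$ has measure at most $16h$. Hence $\mathcal{J}\leq16h\sum_{I}(\osc_{I}Y)^{s}$.

Taking every other double cell, we split them into two non-overlapping families. Keep the family with the larger sum. If $N<\infty$, merge those of its members that lie in the interior of the same interval of Lemma \ref{pieces}. This does not decrease the sum, because $Y$ is monotone there and $s\geq1$. At most $2(2N+1)$ members contain an endpoint of one of those intervals. We are left with at most $8M$ non-overlapping intervals $I_{j}$. By (\ref{oscY}), the numbers $d_{j}:=\osc_{I_{j}}Y\in[0,1/2]$ satisfy
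\begin{equation}\label{dj}
\mathcal{J}\leq32h\sum_{j}d_{j}^{s},\qquad\sum_{j}\Psi_{\epsilon}(d_{j})\leq C(1+l)\log(2+n\epsilon^{2})\quad\forall\epsilon\in(0,1].
\end{equation}

\textbf{\emph{Step 2.}} We estimate the sum. In all cases $\sum d_{j}^{s}\leq8M$. If $s\geq2$, the choice $\epsilon=1$ in (\ref{dj}) also gives $\sum d_{j}^{s}\leq C(1+l)\log n$, and (\ref{goal}) follows.

Let $s<2$; we may assume $\epsilon_{*}<1$. For $i\geq0$, use (\ref{dj}) with $\epsilon=2^{i}\epsilon_{*}$. Since $n\epsilon_{*}^{2}=x\log(ex)$, we get
\[
\#\{j:d_{j}>2^{i}\epsilon_{*}\}\leq C(1+l)\,\frac{\log\big(2+4^{i}x\log(ex)\big)}{4^{i}\epsilon_{*}^{2}}\leq C(1+l)(1+i)4^{-i}M .
\]
This is trivially true also when $2^{i}\epsilon_{*}>1$. Therefore
\[
\sum_{j}d_{j}^{s}\leq8M\epsilon_{*}^{s}+C(1+l)M\epsilon_{*}^{s}\sum_{i\geq0}(1+i)2^{(s-2)i}\leq C_{s}(1+l)R .
\]
This proves (\ref{goal}) and the upper bound.

\textbf{\emph{Step 3.}} We prove the lower bound. Suppose first that $n<10^{6}$, so that $R\leq10^{6}$. Take any economy from Proposition \ref{many} with $\epsilon=10^{-3}$. As $[a,b]$ choose an interval centred at a Skiba point, with $V$ affine on both halves. This gives $\Omega_{s}(n,N)\geq10^{-3s}/n$, which is enough.

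Now let $n\geq10^{6}$. Apply Proposition \ref{many} with $T:=\min\{\lfloor N/2\rfloor,T_{0}\}$. As $h\leq3/n$, we have $V'(k+h)-V'(k)\geq\epsilon$ on each interval $(k_{j}-h,k_{j})$. Hence
\[
\Omega_{s}(n,N)\geq\frac{T\epsilon^{s}}{n}\geq\frac{\epsilon^{s}}{Cn}\min\{N,Q(n,\epsilon)\}\qquad\forall\epsilon\in(0,10^{-3}].
\]
For $s\geq2$ choose $\epsilon=10^{-3}$, so that $Q(n,\epsilon)\geq Q(n,1)\geq\log n$. For $s<2$ choose $\epsilon=10^{-3}\min\{1,\epsilon_{*}\}$, so that
\[
Q(n,\epsilon)\geq Q(n,\epsilon_{*})\geq M\,\frac{\log(1+x)}{\log(ex)}\geq\frac{M}{C}.
\]
In both cases the lower bound follows.
\end{proof}

\begin{rem}\label{source}
If $F$ is concave-convex-concave, then $F'-\rho$ changes sign at most three times, so there are at most four regimes. By Lemma \ref{pieces}, $V'$ has at most eight monotone pieces, and its total variation on $[a,b]$ is at most $C\lambda$. The resulting order $1/n$ cannot be improved uniformly within this class. Indeed, the empty comb gives $F(k)=k$ and $V=u$, and (\ref{f}) allows $u'$ to drop by a fixed amount on an arbitrarily short interval.
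\end{rem}

\begin{thm}[\textbf{Number of kinks}]\label{kinks}
Let $n\geq10^{6}$ and $0<\epsilon\leq10^{-3}$. Consider an economy, a Lipschitz constant $\lambda$ of $V$ on $[a,b]\subset(0,+\infty)$, and points $a<k_{1}<\dots<k_{T}<b$. Suppose that the one-sided derivatives of $V$ at each $k_{j}$ exist and differ by at least $\epsilon\lambda$, and that
\[
V(k_{j+1})-V(k_{j})\geq\frac{V(b)-V(a)}{n}\qquad(1\leq j<T).
\]
Then $T\leq C\epsilon^{-2}\log(1+n\epsilon^{2})$. Conversely, there is such a configuration, made of Skiba points, with $T\geq C^{-1}\epsilon^{-2}\log(1+n\epsilon^{2})$.
\end{thm}

\begin{proof}
The converse is Proposition \ref{many}. If $n\epsilon^{2}\leq1$, the upper bound follows from $T\leq n+1$.

Let $n\epsilon^{2}>1$ and $T\geq2$. Cut $[a,b]$ at the points where $V$ equals $(V(k_{j})+V(k_{j+1}))/2$. On each of the $T$ resulting intervals, $V$ increases by at least $(V(b)-V(a))/(2n)$. On each of them $\osc V'\geq\epsilon\lambda$, because one-sided derivatives are limits of averages of $V'$. So (\ref{oscV}) gives
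\[
T\epsilon^{2}/2\leq C\log(2+2n\epsilon^{2})\leq2C\log(1+n\epsilon^{2}).\qedhere
\]
\end{proof}

\section{Further lower bounds: the square root utility}

In Proposition \ref{many} the utility changes with $n$. We now fix $f(v)=v^{2}/2$, that is, $u(c)=\sqrt{2c}$.

Any interval $[\mu-\ell,\mu+\ell]\subseteq[5/4,7/4]$ is a tooth with $z^{\pm}=\mu\pm t$, for any $0<t\leq1/4$. On such a tooth $q(v)-v$ is odd about $\mu$. So, for a comb of such teeth, $K(v)=v^{2}/2$ outside the teeth. It follows that $V(1/2)=1$, $V(2)=2$, and $1/2\leq V'\leq1$ on $[1/2,2]$. Moreover, for each tooth,
\begin{equation}\label{sqrt}
V'\mbox{ jumps by at least }t/2\mbox{ at }K(\mu),\qquad K(\mu)\geq\frac{\mu^{2}}{2}+\frac{t\ell}{4}.
\end{equation}
The cost is $7t+4\ell+3t^{2}/\ell$. Hence, for $0<\tau\leq1/4$,
\begin{equation}\label{cost}
t=\tau\sqrt{\ell},\quad\ell\leq\tau^{2}/64\qquad\Longrightarrow\qquad\kappa\leq4\tau^{2}.
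\end{equation}

\begin{thm}\label{single}
Let $\beta>0$, and let $\omega$ be a positive function with $\omega(h)=o(\sqrt{h})$ as $h\to0^{+}$. There is an economy with $\rho=1$, $u(c)=\sqrt{2c}$ and $|F'-1|\leq\beta$ such that
\[
\limsup_{h\to0^{+}}\frac{1}{\omega(h)}\int_{1/2}^{2-h}|V'(k+h)-V'(k)|\dd k=+\infty .
\]
\end{thm}

\begin{proof}
Choose $\tau\in(0,1/4]$ with $4\tau^{2}\leq\beta$. For $i\geq2$, divide $[3/2+2^{-i-1},3/2+2^{-i}]$ into $T_{i}$ equal teeth, of radius $\ell_{i}=2^{-i-2}/T_{i}$, with $t_{i}:=(\tau/i)\sqrt{\ell_{i}}$. Set $h_{i}:=\ell_{i}/4$. Take $T_{i}$ so large that
\[
\ell_{i}\leq\frac{\tau^{2}}{64\,i^{2}},\qquad2^{-i-4}\,\frac{\tau}{i}\sqrt{h_{i}}\geq i\,\omega(h_{i}).
\]
By (\ref{cost}), the teeth of the $i$-th block have cost at most $4\tau^{2}/i^{2}$. So all these teeth form a comb, and Lemma \ref{comb} provides an economy with $|F'-1|\leq\beta$. By Lemma \ref{comb} iii) and (\ref{sqrt}), the integral for $h=h_{i}$ is at least
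\[
T_{i}\,h_{i}\,\frac{t_{i}}{2}=2^{-i-4}\,\frac{\tau}{i}\sqrt{h_{i}}\geq i\,\omega(h_{i}).\qedhere
\]
\end{proof}

Let $\mathcal{V}$ be the set of restrictions to $[1/2,2]$ of the value functions, over all economies, that satisfy $V(1/2)=1$ and are $1$-Lipschitz on $[1/2,2]$. Let $\mathcal{H}(\epsilon)$ be the logarithm of the least number of balls of radius $\epsilon$, in the uniform norm, that cover $\mathcal{V}$.

\begin{thm}[\textbf{Metric entropy}]\label{entropy}
For all sufficiently small $\epsilon>0$,
\[
C^{-1}\epsilon^{-2/3}\leq\mathcal{H}(\epsilon)\leq C\epsilon^{-2/3}.
\]
The lower bound holds already for the economies with $\rho=1$, $u(c)=\sqrt{2c}$, $F\in\mathcal{C}^{\infty}$ and $3/4\leq F'\leq5/4$.
\end{thm}

\begin{proof}
By Theorem \ref{main} with $s=1$, every $V\in\mathcal{V}$ satisfies
\[
\int_{1/2}^{2-2h}|V(k+2h)-2V(k+h)+V(k)|\dd k\leq Ch^{3/2}\qquad(0<h\leq3/4).
\]
So $\mathcal{V}$ is bounded in the Besov space $B_{1,\infty}^{3/2}$. We use the following known result: on a bounded interval, if $\alpha>1/p$, the unit ball of $B_{p,\infty}^{\alpha}$ can be covered by $\exp(O(\epsilon^{-1/\alpha}))$ uniform balls of radius $\epsilon$. It goes back to Birman and Solomjak (1967); see Edmunds and Triebel (1996, Section 3.3). This gives the upper bound.

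For the lower bound, divide $[5/4,7/4]$ into $T\geq256$ equal teeth, with $\ell=1/(4T)$ and $t=\sqrt{\ell}/4$. By (\ref{cost}) their cost is at most $1/4$. Each of the $2^{T}$ subfamilies gives an element of $\mathcal{V}$.

Suppose a tooth with centre $\mu$ belongs to a first subfamily and not to a second. Then $K_{1}(\mu)-K_{2}(\mu)\geq t\ell/4$ by (\ref{sqrt}). Since $V_{2}'\geq1/2$, at $k=K_{1}(\mu)$ we have
\[
V_{2}(k)-V_{1}(k)\geq\frac{t\ell}{8}=\frac{T^{-3/2}}{256}.
\]
Hence $\mathcal{H}(\epsilon)\geq T\log2$ whenever $512\,\epsilon<T^{-3/2}$.
\end{proof}

\begin{rem}\label{nonmonotone}
The monotonicity of $F$ cannot be dropped from Theorem \ref{main}. Divide $[5/4,7/4]$ into $T$ equal teeth, now with $t=1/4$. Points i)--iii) of Lemma \ref{comb} do not require small costs. The function $F$ is smooth and has bounded derivative. It is positive on $(0,+\infty)$, since $G=q\,(v-q/2)$ and $q<2v$. The value function is $1$-Lipschitz on $[1/2,2]$. Yet for $h=1/(16T)$, by (\ref{sqrt}),
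\[
\int_{1/2}^{2-h}|V'(k+h)-V'(k)|\dd k\geq\frac{Th}{8}=\frac{1}{128}.
\]
So among positive technologies which need not increase, a Lipschitz bound on $V$ implies no uniform $L^{1}$ modulus of continuity for $V'$.
\end{rem}

\end{document}
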